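\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\ad}{\texttt{alldifferent}}
\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\paragraph}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Exact bounds for a linear inequality under the \ad:\\
$O(n\log n)$ time when interval domains do not cross,\\ near-quadratic time when they do}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the filtering of a linear inequality whose $n$ variables are also subject to \ad{} constraints. Bankovi\'c gave an $O(n\log n)$ algorithm for this task that is sound, but may miss inconsistencies and leave unsupported bounds. We give a deterministic algorithm that establishes bound consistency on the whole conjunction, for arbitrary integer coefficients, provided that the domains are intervals and the \ad{} constraints have disjoint scopes. It takes $O(n\log n+kn\log^2 n)$ time, where $k$ is the least number of variables whose removal leaves only nested or disjoint domains within each scope. This is $O(n\log n)$ for $k=0$ and $O(n^2\log^2 n)$ at worst, independently of the domain sizes. For arbitrary domains and overlapping scopes, we obtain a sound $O(n\log n)$ algorithm that, given the same partition of the variables, is never weaker than Bankovi\'c's and is sometimes stronger.
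\end{abstract}

\section{Introduction}

Solvers for constraint satisfaction problems (CSPs) alternate search with \emph{filtering}, the removal of values that cannot occur in a solution. Filtering a conjunction of constraints can remove more values than filtering its members one at a time. A frequent conjunction consists of an inequality $a_1x_1+\dots+a_nx_n\le c$ and the requirement that its variables be pairwise distinct. It occurs in arithmetic puzzles, and it describes the schedules of unit jobs with time windows and bounded total weighted completion time.

When all coefficients equal $1$, Beldiceanu et al.~\cite{BCPR} compute the exact bounds of all variables in $O(n\log n)$ time. For arbitrary coefficients one can use R\'egin's flow algorithm \cite{Reg02}, which is exact but takes cubic time already for $\Theta(n)$ values. Bankovi\'c \cite{Ban} handles arbitrary coefficients in $O(n\log n)$ time. His main theorem states that the algorithm loses no solutions. The bounds need not be exact, even if all variables have the same maximum.

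\begin{exa}\label{ex:intro}
Let $x_1\in\{2,3,4\}$ and $x_2,x_3,x_4\in\{1,2,3,4\}$ be pairwise distinct, and let
\[ 5x_1+3x_2+2x_3+x_4\le 24 . \]
The solutions are $(2,1,3,4)$ and $(2,1,4,3)$, so $x_2=1$. The algorithm of \cite{Ban} finds that the three terms other than $3x_2$ sum to at least $15$, and deduces only $x_2\le3$. It overlooks that $x_2=3$ would displace $x_4$. In fact, the least values of the left-hand side for $x_2=1,2,3,4$ are $23,27,25,27$. This sequence is not monotone, so in general a bound cannot be found by bisection on it.
\end{exa}

In this paper we strengthen soundness to completeness. For interval domains and \ad{} constraints with disjoint scopes, we decide consistency and compute all exact bounds in $O(n\log n+kn\log^2n)$ time (Theorem~\ref{thm:main}). The coefficients may have both signs. The parameter $k$ is the least number of variables that must be removed so that any two domains in a common scope are nested or disjoint. For instance, $k=0$ if the uninstantiated variables of each scope share their maximum, or share their minimum. For $k=0$, exact filtering thus has the same asymptotic cost as the incomplete filtering of \cite{Ban}. By widening the domains, we also get an $O(n\log n)$ algorithm for the full setting of \cite{Ban} that always prunes at least as much (Theorem~\ref{thm:relaxed}).

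The main idea is that, when domains do not cross, forcing one variable to a new value displaces every other variable by at most one position in a suitable ordering. This lets us eliminate the domains from the inside out, while keeping the exact cost of every value for the variables that are still to be filtered.

\section{Background}\label{sec:background}

We write $[l,u]$ for an interval of integers. Two CSPs are \emph{equivalent} if they have the same solutions. Throughout, $e\equiv a_1x_1+\dots+a_nx_n$, where the $a_i$ are integers, possibly negative or zero. Arithmetic operations and comparisons have unit cost.

We call a CSP \emph{basic} if its domains are nonempty intervals $D_i=[l_i,u_i]$ and its constraints are $e\le c$ and some \ad{} constraints with pairwise disjoint scopes. Its \emph{parts} are these scopes, together with a singleton for each remaining variable. A value $t$ is \emph{supported} for $x_i$ if $x_i=t$ in some solution. The conjunction is \emph{bound consistent} if all $l_i$ and $u_i$ are supported. Shrinking each domain to its least and greatest supported values keeps all solutions, and so establishes bound consistency in one pass. Some restriction on the scopes is needed for an efficient exact algorithm, since overlapping scopes can express graph colouring.

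Two intervals \emph{cross} if they intersect and neither contains the other. A family without crossing pairs is \emph{laminar}. For a basic CSP, $k$ denotes the least number of variables whose removal makes the domains within every part laminar.

In the general case we use two known facts about the assignment problem. Consider a bipartite graph on $m$ variables and $m$ values, in which an edge $(i,t)$ costs $a_it$. Prices $p(t)$ and $q_i$ \emph{certify} a matching if
\[ \rho(i,t)=a_it+p(t)-q_i \]
is nonnegative on all edges and zero on the matched ones. The \emph{residual graph} has an arc $i\to t$ of length $\rho(i,t)$ for every edge, and an arc $t\to i$ of length $0$ for every matched edge. Its distances are denoted by $\dist$.
\begin{description}
\item[(A1)] A perfect matching is cheapest if and only if it can be certified. Given a certified matching and a shortest path tree from an unmatched variable, in $O(m)$ time one can either obtain a certified matching with one more edge, or conclude that no perfect matching exists (successive shortest paths, see \cite{AMO}).
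\item[(A2)] If the certified matching is perfect, then the least cost of a perfect matching containing the edge $(i,t)$ exceeds the optimum by $\rho(i,t)+\dist(t,i)$ (see \cite{Reg02,Sel}).
\end{description}

\section{Linear constraints and \ad}

We first recall the algorithm of \cite{Ban}. We then describe the exact algorithm and prove it correct. The data structures are deferred to Section~\ref{sec:impl}.

\subsection{Filtering with relaxed minimums}\label{sec:old}

Bankovi\'c partitions the variables of $e$, once, into parts that are singletons or are covered by an \ad, and whose coefficients have a common sign. He ignores the maximums of the variables with positive coefficients and the minimums of those with negative ones. Let $min^*(e)$ be the least value of $e$ under the remaining bounds, with distinct values within each part. Let $min^*(e_{x_i})$ be the same quantity after $x_i$ is dropped. His procedure \texttt{calculateBoundsImprovedGen} reports inconsistency if $min^*(e)>c$. Otherwise it removes $t$ from the domain of $x_i$ exactly when
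\begin{equation}\label{eq:old}
a_it+min^*(e_{x_i})>c .
\end{equation}

\subsection{Exact filtering algorithm}

Consider a basic CSP. For each part, let $\mu$ be the least value of its terms in $e$ over distinct values from the domains. If $\mu$ is finite, let the \emph{regret} $\Delta(i,t)\in[0,\infty]$ be the increase of this minimum caused by imposing $x_i=t$. The \emph{slack} $\sigma$ is $c$ minus the sum of the minimums of all parts. The CSP is consistent if and only if all these minimums are finite and $\sigma\ge0$. In that case,
\begin{equation}\label{eq:support}
t \text{ is supported for } x_i \iff \Delta(i,t)\le\sigma .
\end{equation}
The parts interact only through $\sigma$. Until Theorem~\ref{thm:main} we therefore consider a single part, with variables $x_1,\dots,x_n$.

\paragraph{Candidate values.} We first reduce the number of values to $O(n)$. Process each of the $2n$ domain endpoints twice, each time marking the first unmarked integer at or after it. Independently, do the same with the last unmarked integer at or before it. After sorting, each pass is a linear scan. Let $V_0$ be the set of integers marked in either pass, and let
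\[ V=\{t-1,\ t,\ t+1 : t\in V_0\},\qquad m=|V| . \]
Then $V_0$ contains all endpoints, and $n<m=O(n)$. The \emph{padded problem} uses only the values in $V$, and has $m-n$ additional variables with coefficient $0$ and domain $[\min V,\max V]$. Its assignments of distinct values are perfect matchings.

Suppose that $t$ is the greatest value of $V$ with $\Delta(i,t)\le\sigma$ in the padded problem. The upper bound that we return for $x_i$ is
\begin{equation}\label{eq:gap}
t+\left\lfloor\frac{\sigma-\Delta(i,t)}{a_i}\right\rfloor\ \text{ if } t+1\in D_i\setminus V,
\qquad\text{and}\qquad t\ \text{ otherwise.}
\end{equation}
Lower bounds are symmetric, here and below, by negating all values and coefficients.

\subsubsection{Simple case}

Assume that the domains are laminar. The algorithm will merge values into groups, so we work with a slightly more general object. A \emph{block problem} consists of the following.
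\begin{itemize}
\item A sequence of nonempty finite sets of integers, called \emph{blocks}, each lying entirely to the left of the next. Every value $t$ in a block has an \emph{offset} $\kappa(t)$.
\item A laminar family of intervals, called \emph{nodes}. One of them, the \emph{root}, contains all nodes and blocks. Every block is contained in, or disjoint from, every node.
\item As many variables as there are blocks. Variable $i$ has a coefficient $a_i$ and a \emph{range} $I_i$, which is a node. The variables are numbered so that $i<j$ implies $a_i\ge a_j$.
\end{itemize}
A \emph{matching} $s$ assigns the variables bijectively to blocks contained in their ranges, and gives each variable $i$ a value $s_i$ from its block. The bijection is its \emph{placement}. Its cost is $\sum_i(a_is_i+\kappa(s_i))$, and regrets are defined with respect to this cost. The least cost of a variable with coefficient $a$ in a block $B$ is
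\[ \varphi_B(a)=\min_{t\in B}\,(at+\kappa(t)) . \]
The padded problem is a block problem with singleton blocks and zero offsets, whose nodes are the distinct domains.

The \emph{children} of a node $\nu$ are the maximal nodes properly contained in $\nu$, and the blocks in $\nu$ that lie in no such node. A variable with range $\nu$ is \emph{local} to $\nu$. Put $f(B)=1$ for a block $B$, and
\[ f(\nu)=\#\{\text{blocks in }\nu\}-\#\{i: I_i\subseteq\nu\} \]
for a node $\nu$. For a matching $s$, the \emph{word} $W_\nu(s)$ lists the variables $i$ with $s_i\in\nu\subseteq I_i$, in the order of their values. By laminarity, exactly $f(\gamma)$ of its letters have their values in a given child $\gamma$. These letters form the \emph{window} of $\gamma$. The window occupies consecutive positions of $W_\nu(s)$, and \emph{these positions do not depend on $s$}. If $\gamma$ is a node, then $W_\gamma(s)$ is an interleaving of its window with its local variables.

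A matching is \emph{sorted} if all its words are increasing. We find a sorted placement from the root downwards. At each node we merge the window received from the parent with the local variables, in increasing order, and cut the result into the windows of the children. This succeeds if $f\ge0$ everywhere, and otherwise there is no matching. Lemma~\ref{lem:sorted} shows that this placement is optimal.

The regrets are then computed from the bottom up. Let $\nu$ be an \emph{innermost} node, that is, one containing no other node. Let $B_1,\dots,B_r$ be its blocks, and let $z_1<\dots<z_r$ be the variables that the sorted placement puts in them. Write $b_h=a_{z_h}$ and $\varphi_h=\varphi_{B_h}$. We will show that, if $z_j$ is local to $\nu$ and $t\in B_h$, then
\begin{equation}\label{eq:regret}
\Delta(z_j,t)=b_jt+\kappa(t)-\varphi_j(b_j)+
\begin{cases}
\displaystyle\sum_{g=j+1}^{h}\bigl(\varphi_{g-1}(b_g)-\varphi_g(b_g)\bigr), & h\ge j,\\[3ex]
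\displaystyle\sum_{g=h}^{j-1}\bigl(\varphi_{g+1}(b_g)-\varphi_g(b_g)\bigr), & h<j .
\end{cases}
\end{equation}
Once its local variables have been filtered, $\nu$ is eliminated by three operations.
\begin{description}
\item[Delete.] If $f(\nu)=0$, remove $\nu$ together with its blocks and its local variables.
\item[Merge.] If $f(\nu)>0$ and $z_1$ is local, remove $z_1$. Replace $B_1$ and $B_2$ by their union, and place $z_2$ there. Add $\varphi_2(b_1)$ to the offsets in $B_1$ and $\varphi_1(b_1)$ to those in $B_2$, both numbers being computed before the change. The mirror operation applies if $z_r$ is local.
\item[Lift.] If $f(\nu)>0$ and neither $z_1$ nor $z_r$ is local, remove the node $\nu$ and give its local variables the parent of $\nu$ as their range.
\end{description}

\begin{algorithm}[h]
\begin{algorithmic}
\REQUIRE $Q$ is a laminar padded problem with its sorted placement, and $\sigma\ge0$
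\ENSURE for every variable $i$, the least and the greatest $t\in V$ with $\Delta(i,t)\le\sigma$, together with their regrets
\FORALL{nodes $\nu$, children before parents}
\FORALL{variables whose range in the input was $\nu$}
\STATE obtain the two values from \eqref{eq:regret}
\ENDFOR
\IF{$f(\nu)=0$}
\STATE Delete
\ELSE
\WHILE{the first or the last variable in $\nu$ is local}
\STATE Merge at that end
\ENDWHILE
\STATE Lift
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{$\mathtt{calculateBoundsLaminar}(Q,\sigma)$}\label{alg:laminar}
\end{algorithm}

\begin{exa}
Example~\ref{ex:intro} is already a block problem, with four singleton blocks. The sorted placement is $x_2=1$, $x_1=2$, $x_3=3$, $x_4=4$, so $\mu=23$ and $\sigma=1$. In the node $[2,4]$ the first variable, $x_1$, is local. Merge removes it and creates the block $\{2,3\}$, with $\kappa(2)=15$ and $\kappa(3)=10$. After Lift, the root has the blocks $\{1\},\{2,3\},\{4\}$ and the variables $x_2,x_3,x_4$. Formula \eqref{eq:regret} gives the regrets $0,4,2,4$ for $x_2$, and hence the exact bound $x_2\le1$.
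\end{exa}

\paragraph{Complexity.} Formula \eqref{eq:regret} is not evaluated for every pair of a variable and a value. Each bound can be confined to two blocks (Lemma~\ref{lem:two}), and the searches inside blocks can be done in one batch. The total time is $O(m\log m)$ (Lemma~\ref{lem:time}).

\subsubsection{General case}

When domains cross, we first choose a set $X$ of \emph{exceptional} variables. Scan the domains by increasing minimum, longer ones first in case of a tie, and keep a stack. For each new domain, pop the domains that end before it begins. If it now crosses the top of the stack, pop the top and put both variables in $X$. Otherwise push it.

The stack is always nested, so the domains outside $X$ are laminar. Moreover, $X$ is a union of disjoint crossing pairs, and any set whose removal leaves a laminar family meets each of these pairs. Hence there are at most $2k$ exceptional variables over all parts. The padded problem is handled in four steps.
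\begin{enumerate}
\item Widen the domains of $X$ to the root. Compute the sorted matching of this laminar problem, and prices that certify it (Lemma~\ref{lem:prices}).
\item Unmatch the variables of $X$ and restore their domains. Apply (A1) $|X|$ times. This gives a certified perfect matching $s$, and hence $\mu$.
\item Once $\sigma$ is known, shrink the domain of every $z\in X$ to $\{s_z\}$. A singleton crosses no interval, so this problem is laminar. Run Algorithm~\ref{alg:laminar} on it, and denote its regrets by $\Delta_0$.
\item For each $z\in X$, compute the distances from and to $z$ in the residual graph of Step~2, and set
\[ \Delta_z(i,t)=a_it+\bigl(p(t)+\dist(t,z)\bigr)+\bigl(\dist(z,i)-q_i\bigr). \]
For every $i$, find the least and the greatest $t\in D_i\cap V$ with $\Delta_z(i,t)\le\sigma$, if there are any.
\end{enumerate}
For each variable we keep the greatest value found in Steps 3 and 4, with the smallest regret reported for that value, and apply \eqref{eq:gap}. The procedure \texttt{calculateBoundsExact} does this for all parts. It returns \emph{false} if Step 1 or 2 finds that some part has no perfect matching, or if $\sigma<0$.

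\paragraph{A variant in $O(n\log n)$ time.} Crossings can also be removed by widening. Process the domains of a part by decreasing minimum, shorter ones first in case of a tie. Keep the maximal intervals produced so far, which are disjoint, on a stack. If the maximum of the new domain lies in one of them, raise it to the end of that interval. The new interval then contains every earlier interval that it meets. The result is thus laminar, the minimums are unchanged, and a family that was already laminar is not changed at all.

The procedure \texttt{calculateBoundsRelaxed} takes any partition of the variables of $e$ whose parts are singletons or are covered by an \ad. It replaces each domain by the smallest interval containing it, and widens these intervals within each part. In parts with only negative coefficients it uses the mirror rule, which keeps the maximums. It then calls \texttt{calculateBoundsExact} on the resulting basic CSP, which has one \ad{} per part.

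\subsubsection{Algorithm correctness}

We begin with the reduction to candidate values.

\begin{lem}\label{lem:values}
A part and its padded problem have the same minimum $\mu$. If it is finite, they have the same regrets $\Delta(i,t)$ for $t\in D_i\cap V$, and for $\sigma\ge0$ the number \eqref{eq:gap} is the greatest value of $D_i$ with regret at most $\sigma$.
\end{lem}

\begin{proof}
Let $N(J)$ be the number of domain endpoints in an interval $J$, counted with multiplicity. We claim that $2N(J)\ge|J|$ implies $J\subseteq V_0$. Suppose that $t\in J=[l,u]$ is unmarked in both passes. In the first pass, the marks made for the endpoints in $[l,t]$ all lie in $[l,t-1]$, so $2N([l,t])\le t-l$. Likewise $2N([t,u])\le u-t$. Hence $2N(J)\le|J|-1$, which proves the claim.

Now take an optimal assignment of the part, where one variable may have been dropped or fixed to a given value. Call the other variables free. The \emph{anchor} of a free variable $x_j$ is $l_j$ if $a_j\ge0$, and $u_j$ otherwise. While possible, move a free variable to an unused value of its domain that is closer to its anchor. This does not increase the cost, and it terminates.

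At the end, every maximal run $J$ of used values contains the anchors of its free variables. If it has a free variable, then $N(J)\ge\max(1,|J|-1)\ge|J|/2$. So all free variables have their values in $V_0$. Assignments within $V$ extend to the padded problem at no cost. This proves the statements about $\mu$ and the regrets on $V$.

Let $\mu_i$ be the minimum with $x_i$ dropped. It is attained within $V_0$, so
\[ \Delta(i,t)=a_it+\mu_i-\mu\qquad\text{for all } t\in D_i\setminus V_0 . \]
Every value of $D_i\setminus V$ lies between consecutive elements $t_1<t_2$ of $D_i\cap V$ with $t_2-t_1\ge2$. Neither of them is in $V_0$, because $t_1+1$ and $t_2-1$ are not in $V$. Thus $\Delta(i,\cdot)$ is affine with slope $a_i$ on $[t_1,t_2]$. If it is at most $\sigma$ somewhere on this interval, it is so at $t_1$ or at $t_2$. Hence, with $t$ as in \eqref{eq:gap}, a greater value with regret at most $\sigma$ can lie only in an interval with $t_1=t$. In such an interval $\Delta(i,t_2)>\sigma$, so $a_i>0$, and \eqref{eq:gap} follows.
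\end{proof}

We turn to block problems. A matching is \emph{sorted apart from $i$} if each of its words is increasing once the letter $i$, if present, is deleted.

\begin{lem}\label{lem:sorted}
A block problem has a matching if and only if $f\ge0$ on all nodes. In that case all sorted matchings have the same placement, and some cheapest matching is sorted. If $\Delta(i,t)<\infty$, then some cheapest matching with $s_i=t$ is sorted apart from $i$.
\end{lem}

\begin{proof}
The condition $f\ge0$ is clearly necessary. For every node $\nu$, the sum of $f$ over its children equals $f(\nu)$ plus the number of its local variables, and $f$ vanishes at the root. So, if $f\ge0$, the top-down construction yields a matching. In a sorted matching, each word is determined by its set of letters and determines the windows of the children. Its placement is therefore the one constructed.

Among the cheapest matchings, with or without the condition $s_i=t$, choose one that maximizes $\sum_j j\,s_j$. Suppose that two unforced variables $j<h$ occur in a word $W_\nu$ with $s_j>s_h$. Both ranges contain $\nu$, so their values can be exchanged. The cost changes by $(a_j-a_h)(s_h-s_j)\le0$, while the chosen sum increases. This is a contradiction.
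\end{proof}

The next lemma is the key to the three operations.

\begin{lem}\label{lem:stable}
Let $s$ be sorted, and let $s'$ be sorted apart from $i$.
\begin{enumerate}
\item[(a)] If $\nu\not\subseteq I_i$, then $W_\nu(s')=W_\nu(s)$. For $\nu=I_i$, the two words have the same letters.
\item[(b)] For every node $\nu$, if a letter $j\ne i$ occurs in both $W_\nu(s)$ and $W_\nu(s')$, then its two positions differ by at most one.
\end{enumerate}
\end{lem}

\begin{proof}
The letter $i$ occurs only in words of nodes contained in $I_i$. All other words of $s'$ are increasing, so (a) follows by induction from the root.

For (b), call $W=W_\nu(s)$ and $W'=W_\nu(s')$ \emph{close} if they become equal after at most one letter is deleted from each, where the letter deleted from $W'$ must be $i$ whenever $i$ occurs in $W'$. We show that this holds at every node. By (a), it holds at the nodes not contained in $I_i$, and at $I_i$ itself.

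Suppose that it holds at $\nu\subseteq I_i$, and let the node $\gamma$ be a child of $\nu$. Note that $i$ is not local to $\gamma$. If no letters were deleted, or if $f(\gamma)=0$, then the two windows of $\gamma$ are equal and do not contain $i$, so $W_\gamma(s')=W_\gamma(s)$. Otherwise, let $C$ be the common word after the deletions, and let the window occupy the positions $\alpha,\dots,\beta$. In each of $W$ and $W'$, the window is
\begin{itemize}
\item $C[\alpha-1..\beta-1]$, if the deleted letter precedes it;
\item $C[\alpha..\beta]$, if the deleted letter follows it;
\item $C[\alpha..\beta-1]$ with the deleted letter inserted, otherwise.
\end{itemize}
So each window consists of $C[\alpha..\beta-1]$ and one extra letter. If $i$ occurs in the window of $W'$, it is the extra letter. Delete the extra letters from $W_\gamma(s)$ and $W_\gamma(s')$. Both remaining words are increasing, and both consist of $C[\alpha..\beta-1]$ and the local variables of $\gamma$. They are therefore equal, which completes the induction.

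Now let $j\ne i$ occur in two close words $W$ and $W'$. If $j$ survives the deletions, then its position in either word equals its position in the common word or exceeds it by one. If it does not survive, it is the deleted letter of both words. Then $i$ does not occur in $W'$, so $W$ and $W'$ are increasing words with the same letters, and they are equal. This proves (b).
\end{proof}

\begin{thm}\label{thm:reduce}
Let $\nu$ be an innermost node of a block problem that has a matching. Then \eqref{eq:regret} holds for its local variables. Each of Delete (unless $\nu$ is the root), Merge and Lift produces a block problem in which the resulting placement is sorted, and preserves all regrets of the variables whose range was not $\nu$. Consequently, Algorithm~\ref{alg:laminar} is correct.
\end{thm}

\begin{proof}
Let $s$ be a cheapest matching that is sorted. In any cheapest matching, with or without a forced variable, an unforced variable $j$ in a block $B$ contributes $\varphi_B(a_j)$.

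Let $i=z_j$ be local and let $t\in B_h$. Exchanging the blocks of $z_j$ and $z_h$ shows that $\Delta(i,t)$ is finite. Take a cheapest matching $s'$ with $s'_i=t$ that is sorted apart from $i$. By Lemma~\ref{lem:stable}(a), it has the same placement as $s$ outside $\nu$, and the same variables inside $\nu$. Those other than $z_j$ keep their order. So, if $h\ge j$, the variables $z_{j+1},\dots,z_h$ move one block to the left. If $h<j$, the variables $z_h,\dots,z_{j-1}$ move one block to the right. The change in cost is \eqref{eq:regret}.

Each operation keeps the numbers of variables and blocks equal. Since $\nu$ is innermost, a merged block is again contained in or disjoint from every node. The result is thus a block problem. We check the other claims separately.

\emph{Delete.} In every matching, the local variables fill the blocks of $\nu$. They form an independent subproblem, and they occur in no other word. The other variables have infinite regret on the removed values, both before and after the operation.

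\emph{Merge.} By symmetry, consider the removal of $z_1$. The word of $\nu$ loses its first letter and the other words are unchanged, so the new placement is sorted. The matchings of the new problem correspond, with equal costs, to the old matchings in which $z_1$ takes a cheapest value of $B_1$ or of $B_2$. Indeed, the variable in the merged block uses one of the two old blocks, and the added offset is the cost of $z_1$ in the other. The matching $s$ is of this kind, so the minimum is preserved.

Let $i\ne z_1$, and let $s'$ be a cheapest old matching with $s'_i=t$ that is sorted apart from $i$. Being local, $z_1$ occurs in $W_\nu(s')$. By Lemma~\ref{lem:stable}(b), its position is $1$ or $2$. So $s'$ is also of this kind, and $\Delta(i,t)$ is preserved. If no old matching has $s'_i=t$, then no new one does.

\emph{Lift.} Let $\pi$ be the parent of $\nu$. Among the remaining nodes, only the word of $\pi$ changes: the window of $\nu$ is replaced by $z_1\dots z_r$. This word is increasing. It has the same first and last letters as that window, because $z_1$ and $z_r$ are not local. So $s$ is sorted in the new problem, and by Lemma~\ref{lem:sorted} the minimum is unchanged.

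The new problem is a relaxation of the old one, so no regret increases. For the converse, let $i$ be a variable whose range was not $\nu$. Let $s'$ be a cheapest matching of the \emph{new} problem with $s'_i=t$ that is sorted apart from $i$. The blocks $B_1,\dots,B_r$ are now children of $\pi$, and correspond to fixed positions $\alpha,\dots,\beta$ of its word. A lifted variable has a position in $[\alpha+1,\beta-1]$ in $W_\pi(s)$. Its range is $\pi$, so it also occurs in $W_\pi(s')$. By Lemma~\ref{lem:stable}(b), its position there is in $[\alpha,\beta]$, and so its value lies in $\nu$. Thus $s'$ is a matching of the old problem, and no regret decreases.

Finally, a node $\nu$ is innermost when Algorithm~\ref{alg:laminar} reaches it. A variable whose range in the input was $\nu$ has not been local to any node processed earlier. Its current regrets are therefore its regrets in the input.
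\end{proof}

Regrets are not monotone in the value, but they are nearly monotone in the block. In the setting of \eqref{eq:regret}, let $t_h\in B_h$ attain $\varphi_h(b_h)$.

\begin{lem}\label{lem:two}
If $z_j$ is local, $j\le h<r$ and $t\in B_{h+1}$, then $\Delta(z_j,t_h)\le\Delta(z_j,t)$. Hence $\Delta(z_j,t_h)$ is nondecreasing for $h\ge j$. If $\sigma\ge0$ and $h\ge j$ is the last index with $\Delta(z_j,t_h)\le\sigma$, then the greatest value with regret at most $\sigma$ lies in $B_h$ or $B_{h+1}$.
\end{lem}

\begin{proof}
Let $t'\in B_h$ attain $\varphi_h(b_{h+1})$. By the definitions of $\varphi_{h+1}$ and $t_h$,
\begin{align*}
\varphi_{h+1}(b_{h+1})&\le b_{h+1}t+\kappa(t),\\
\varphi_h(b_{h+1})&\ge b_ht_h+\kappa(t_h)-(b_h-b_{h+1})t' .
\end{align*}
Together with \eqref{eq:regret}, these give
\begin{align*}
\Delta(z_j,t)-\Delta(z_j,t_h)
&=b_j(t-t_h)+\kappa(t)-\kappa(t_h)+\varphi_h(b_{h+1})-\varphi_{h+1}(b_{h+1})\\
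&\ge(b_j-b_h)(t-t_h)+(b_h-b_{h+1})(t-t')\ \ge\ 0,
\end{align*}
since $b_j\ge b_h\ge b_{h+1}$ and $t>t_h,t'$. The other claims follow, using $\Delta(z_j,t_j)=0$.
\end{proof}

Step 1 of the general case also needs prices. They can be read off the regrets.

\begin{lem}\label{lem:prices}
Prices that certify the sorted matching $s$ of a laminar padded problem can be computed in $O(m\log m)$ time.
\end{lem}

\begin{proof}
Call a node \emph{tight} if $f(\nu)=0$. For a tight node $\nu$, let $F_\nu$ consist of the values of $V\cap\nu$ that lie in no smaller tight node. The root is tight, so these sets partition $V$. The three operations do not change $f$ on the remaining nodes. Hence $F_\nu$ is the union of the blocks in $\nu$ when Algorithm~\ref{alg:laminar} reaches $\nu$. Choose a variable $z$ whose range in the input is $\nu$, and use \eqref{eq:regret} to compute the finite numbers
\[ p_0(t)=\Delta(z,t)-a_zt,\qquad t\in F_\nu . \]
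With the data structures of Lemma~\ref{lem:time}, this takes $O(\log m)$ time per value.

By (A1), some prices $p^\circ,q^\circ$ certify $s$. In their residual graph, (A2) gives $p_0(t)=p^\circ(t)+\dist(t,z)-q_z^\circ$. Let $s_j\in F_\nu$ and $t\in I_j\cap F_\nu$. The path $s_j\to j\to t$ shows that
\[ \dist(s_j,z)\le a_j(t-s_j)+p^\circ(t)-p^\circ(s_j)+\dist(t,z), \]
that is, $a_js_j+p_0(s_j)\le a_jt+p_0(t)$.

Since $\nu$ is tight, $s_j\in F_\nu$ implies $I_j\subseteq\nu$. Every other value of $I_j\cap V$ therefore lies in a set $F_{\nu'}$ with $\nu'\subsetneq\nu$. Put
\[ \Lambda=\max_j|a_j|\,(\max V-\min V)+\max p_0-\min p_0 . \]
Then the prices $p(t)=p_0(t)+\Lambda\cdot\mathrm{depth}(\nu)$ for $t\in F_\nu$, and $q_j=a_js_j+p(s_j)$, certify $s$.
\end{proof}

We can now prove the main theorem. From here on, $n$ again counts the variables of all parts.

\begin{thm}\label{thm:main}
Let $P$ be a CSP with $n$ variables and interval domains, whose constraints are one inequality $e\le c$ with arbitrary integer coefficients and any number of \ad{} constraints with pairwise disjoint scopes. Let $k$ be the least number of variables whose removal leaves no two crossing domains in a common scope.

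The procedure \texttt{calculateBoundsExact} returns false if and only if $P$ has no solution. Otherwise it returns, for every variable, the least and the greatest value that it takes in a solution. Pruning to these bounds gives an equivalent CSP in which the conjunction of all constraints is bound consistent. The running time is $O(n\log n+kn\log^2n)$.
\end{thm}

\begin{proof}
Consider one part. The problem in Step~1 is a relaxation of the padded problem, so if it has no matching, then $P$ is inconsistent. Restoring the domains in Step~2 only deletes edges, so the prices still certify the remaining matching. By (A1) and Lemma~\ref{lem:values}, Step~2 computes $\mu$ or shows that it is infinite. The consistency test is therefore exact.

For the bounds, we claim that for all $t\in D_i\cap V$,
\begin{equation}\label{eq:min}
\Delta(i,t)=\min\Bigl(\Delta_0(i,t),\ \min_{z\in X}\Delta_z(i,t)\Bigr).
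\end{equation}
The problem in Step~3 is a restriction that retains the optimal matching $s$, so $\Delta_0\ge\Delta$. Since $\Delta_z(i,t)=\rho(i,t)+\dist(t,z)+\dist(z,i)$, fact (A2) and the triangle inequality give $\Delta_z\ge\Delta$.

If $\Delta(i,t)$ is finite, take a shortest path from $t$ to $i$. If it contains some $z\in X$, possibly $i$ itself, then $\Delta(i,t)=\Delta_z(i,t)$. Otherwise the path and the edge $(i,t)$ survive in the problem of Step~3, where the same prices certify $s$. Then (A2) gives $\Delta(i,t)=\Delta_0(i,t)$. This proves \eqref{eq:min}.

Let $t$ be the greatest value of $V$ with $\Delta(i,t)\le\sigma$. By \eqref{eq:min}, no search in Steps 3 and 4 reports a greater value, or a smaller regret for $t$. The search whose function attains the minimum in \eqref{eq:min} at $t$ reports $t$ and $\Delta(i,t)$. By Lemma~\ref{lem:values} and \eqref{eq:support}, the returned bound is the greatest supported value. Lower bounds are symmetric.

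For the running time, padding, the choice of $X$, and Steps 1 and 3 take $O(m\log m)$ time (Lemmas~\ref{lem:prices} and~\ref{lem:time}). Steps 2 and 4 need at most $3|X|$ shortest path computations, each taking $O(m\log^2m)$ time (Lemma~\ref{lem:dijkstra}). For each $z$, the searches in Step~4 form one batch of the kind treated in Lemma~\ref{lem:batch}, once values and variables with infinite distances are discarded. Finally, $m$ is linear in the size of the part, and the sets $X$ have total size at most $2k$. Summing over the parts gives the bound.
\end{proof}

The last theorem covers domains with holes and overlapping scopes.

\begin{thm}\label{thm:relaxed}
Let $P$ be any finite-domain CSP containing $e\le c$. Suppose that the $n$ variables of $e$ are given with their minimums and maximums, and are partitioned into parts that are singletons or are covered by an \ad{} of $P$. Then \texttt{calculateBoundsRelaxed} runs in $O(n\log n)$ time. If it returns false, then $P$ has no solution, and otherwise pruning to its bounds gives an equivalent CSP.

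With the partition used in \cite{Ban}, it returns false whenever \texttt{calculateBoundsImprovedGen} does. If it does not return false, it prunes every value that the latter prunes.
\end{thm}

\begin{proof}
The widened basic CSP $R$ has $k=0$, and every solution of $P$ restricts to a solution of $R$. The first claims follow from Theorem~\ref{thm:main}.

With the partition of \cite{Ban}, the widening keeps the minimums of the variables with positive coefficients and the maximums of those with negative ones. So every solution $\mathbf d$ of $R$ is feasible for the relaxation in Section~\ref{sec:old}. It follows that $min^*(e)\le c$, and that $a_id_i+min^*(e_{x_i})\le c$ for all $i$. Thus $R$ has no solution if $min^*(e)>c$, and no value satisfying \eqref{eq:old} is supported in $R$. By Theorem~\ref{thm:main}, both returned bounds of $x_i$ are supported in $R$. Since \eqref{eq:old} is linear in $t$, no value between them satisfies it.
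\end{proof}

Example~\ref{ex:intro}, whose domains are laminar, shows that the pruning can be strictly stronger.

\section{Implementation}\label{sec:impl}

This section supplies the data structures behind the time bounds. Our results are theoretical, and we report no experiments. We use balanced search trees with subtree sizes and sums, which support insertion, deletion, splitting and concatenation in logarithmic time. The first lemma is a standard use of convex hulls.

\begin{lem}\label{lem:batch}
Let $O(m)$ points $(t,\kappa(t))$ with distinct first coordinates be given, together with $O(m)$ queries $(J,a,\theta)$, where $J$ is an interval. In $O(m\log m)$ total time one can find, for every query, the least and the greatest $t\in J$ with $at+\kappa(t)\le\theta$, or report that there is none.
\end{lem}

\begin{proof}
Build a balanced binary tree on the points in the order of $t$, and store at each vertex the lower convex hull of its points. This takes linear time per level. Process the queries by increasing $a$. On each hull the minimizer of $at+\kappa(t)$ then moves only to the left. We keep a pointer to it and advance the pointer when the hull is consulted. All pointers together make $O(m\log m)$ steps.

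To find the greatest $t$, cover $J$ by $O(\log m)$ disjoint subtrees and take the last one whose minimum is at most $\theta$. Descend in it, choosing the right child whenever its minimum is at most $\theta$. The least $t$ is found symmetrically. Each query consults $O(\log m)$ hulls.
\end{proof}

\begin{lem}\label{lem:time}
For a laminar padded problem, computing the sorted placement and running Algorithm~\ref{alg:laminar} take $O(m\log m)$ time.
\end{lem}

\begin{proof}
The tree of nodes and blocks has size $O(m)$. It is built, together with $f$, by sorting and a stack. In the top-down construction we keep each word in a search tree. Every variable is inserted once, and every window is cut off by one split. It remains to implement the bottom-up pass. It performs at most $m$ merges, since each removes a variable.

\emph{Offsets.} Adding a constant to all offsets of a block changes all matching costs equally, and so changes no regret. In a Merge it therefore suffices to add the difference of the two constants to the smaller block. Each stored offset is changed $O(\log m)$ times.

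\emph{The functions $\varphi_B$.} We keep the linear pieces of $\varphi_B$ in a search tree ordered by the argument $a$. Each piece is labelled with its minimizer $t$, which is also its slope. An evaluation takes $O(\log m)$ time. Suppose that $B$ is merged with the next block $B'$, and that the removed variable has coefficient $b$. Up to a constant, the new function is
\[ \min\bigl(\varphi_B(a)+\varphi_{B'}(b),\ \varphi_{B'}(a)+\varphi_B(b)\bigr). \]
The two terms agree at $a=b$, and every slope of the first is smaller than every slope of the second. So the first is the minimum for $a\ge b$, and the second for $a\le b$. Two splits at $b$ and one concatenation produce the new tree.

\emph{The sequence of a node.} The pairs $(B_h,z_h)$ of a node are kept in a balanced tree, obtained by concatenating what remains of its children. With each pair we store $t_h$ and those of the numbers
\[ \varphi_{h-1}(b_h)-\varphi_h(b_h),\qquad \varphi_{h+1}(b_h)-\varphi_h(b_h) \]
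that are defined, and we maintain subtree sums of each. A concatenation or a Merge affects $O(1)$ of these entries, and so takes $O(\log m)$ time apart from the offsets. A variable in $\nu$ is currently local exactly when its range in the input is contained in $\nu$. Hence Lift requires no work.

\emph{The bounds.} For a variable $z_j$, its position and the prefix sums up to it are found in $O(\log m)$ time through parent pointers. During a descent from the root of the sequence tree, \eqref{eq:regret} then gives $\Delta(z_j,t_h)$ in constant time at each visited pair. So one descent finds the index $h$ of Lemma~\ref{lem:two}. For $g=h$, and for $g=h+1$ if $h<r$, we record a request for the greatest $t\in B_g$ with
\[ \Delta(z_j,t)=\Delta(z_j,t_g)+b_j(t-t_g)+\kappa(t)-\kappa(t_g)\le\sigma . \]
Lower bounds give symmetric requests.

The requests are answered after the pass. The blocks removed by Delete partition $V$, and every earlier block is a run of consecutive elements of one of them. Later merges add the same constant to all offsets of an earlier block, so the differences $\kappa(t)-\kappa(t_g)$ can be taken from the final offsets. We apply Lemma~\ref{lem:batch} to each deleted block with its requests. There are $m$ points and $O(m)$ requests in total, which gives $O(m\log m)$ time.
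\end{proof}

The residual graph may have $\Theta(m^2)$ arcs, so it is never built. The next lemma adapts the implementation of Dijkstra's algorithm on Monge matrices due to Fakcharoenphol and Rao \cite{FR}.

\begin{lem}\label{lem:dijkstra}
For a padded problem with arbitrary interval domains and a certified matching, the shortest paths from or to a given vertex of the residual graph can be computed in $O(m\log^2m)$ time.
\end{lem}

\begin{proof}
Build a balanced binary tree on $V$ and cover each domain by $O(\log m)$ disjoint subtrees. Each subtree defines a matrix with entries $\rho(i,t)$. Its rows are the variables that use the subtree, by nonincreasing coefficient, and its columns are the values of the subtree, in increasing order. These matrices cover all edges, and have $O(m\log m)$ rows and columns in total. Each has the \emph{Monge property}
\[ \rho(i,t)+\rho(h,t')\le\rho(i,t')+\rho(h,t)\qquad(i<h,\ t<t'). \]
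We use only this property and nonnegativity. Both survive transposition, so it suffices to treat paths from a vertex.

In each matrix, let $\lambda_t$ be the minimum of column $t$, and put $A_{it}=\rho(i,t)-\lambda_t\ge0$. Then $A$ is also Monge. The numbers $\lambda_t$, and a minimizer of each row of $A$, are found in time linear in the number of rows and columns \cite{SMAWK}. Give the matrix its own copy $\hat t$ of each column. Replace the arcs $i\to t$ by arcs $i\to\hat t$ of length $A_{it}$ and one arc $\hat t\to t$ of length $\lambda_t$. Distances between the original vertices are unchanged.

Let $t'<t<t''$, and choose a row $h$ with $A_{ht}=0$. The Monge property gives $A_{it}\le A_{it''}$ if $h>i$, and $A_{it}\le A_{it'}$ if $h<i$. In all cases $A_{it}\le\max(A_{it'},A_{it''})$. So each row is nonincreasing before its minimizer and nondecreasing after it. Its cheapest unsettled copy within any interval of columns is therefore found by a predecessor and a successor search.

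Run Dijkstra's algorithm, and let $d_i$ be the distance of a settled row $i$. The \emph{owner} of a column $t$ is the first settled row that minimizes $d_i+A_{it}$. By the Monge property the owner is nondecreasing in $t$, so each row owns an interval. We keep these intervals in a search tree. The cheapest unsettled copy of each interval is kept in the global priority queue.

When a row is settled, the new owner of any column is computed from its old owner in constant time, and the new owners are again monotone. The interval of the new row is thus found in $O(\log m)$ time, by searching for each of its ends first among the old intervals and then inside one of them. It shortens at most two intervals and removes those between them. Each removal is charged to the creation of the removed interval. When a copy is settled, only the queue entry of its interval has to be recomputed. So every row and column of every matrix costs $O(\log m)$ amortized time. The remaining $O(m\log m)$ arcs are relaxed explicitly.
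\end{proof}

\section{Related work}

For the \ad{} alone, hyper-arc consistency is obtained through matchings \cite{Reg94}, and bound consistency in $O(n\log n)$ time \cite{Pug}. The algorithm of Beldiceanu et al.~\cite{BCPR} adds an inequality in which the same monotone function is applied to every variable. It permits crossing domains at no extra cost, so it remains faster than ours on such domains when all coefficients are equal. It does not permit individual coefficients.

The closest work is that of Bankovi\'c \cite{Ban}. Our sorted placement extends his greedy rule, which gives small values to large coefficients, from one-sided domains to laminar ones. The use of a partition to handle overlapping scopes is also his. He computes the effect of dropping a variable, whereas exact bounds require the effect of forcing it to a value. Lemma~\ref{lem:stable} and the operations of Theorem~\ref{thm:reduce} supply that step. Houndji, Schaus and Wolsey \cite{HSW} give a related $O(n\log n)$ filtering algorithm for item-dependent stocking costs, based on a relaxation that keeps only the deadlines.

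R\'egin \cite{Reg02} and Sellmann \cite{Sel} establish hyper-arc consistency for arbitrary assignment costs in $O(n(M+d\log d))$ time, where $M$ is the sum of the domain sizes and $d$ is the number of values. Their problem is more general and their consistency level is stronger, but they work on the explicit graph. Schmied and R\'egin \cite{SR} avoid many shortest path computations in practice by bounding distances through landmark vertices, with an unchanged worst case. Our exceptional variables act as landmarks. The resulting bound is exact because Algorithm~\ref{alg:laminar} accounts for all paths that avoid them.

Searching an implicit graph with data structures is well established in geometric matching (see \cite{SA}) and in planar shortest paths \cite{FR}. The worst-case bound $O(n^2\log^2n)$, taken alone, comes from combining that technique with (A1), (A2) and the reduction to $O(n)$ values. The main contributions here are the exact $O(n\log n)$ algorithm for laminar domains and the resulting linear dependence on $k$.

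\section{Conclusions}

For interval domains and disjoint \ad{} scopes, a linear inequality with arbitrary integer coefficients can be filtered to bound consistency, jointly with the \ad{} constraints, in $O(n\log n+kn\log^2n)$ time. When no domains in a common scope cross, this replaces the soundness guarantee of \cite{Ban} by an exact one at the same asymptotic cost. In the full setting of that paper, the relaxed variant keeps the $O(n\log n)$ time and prunes at least as much, although it need not be exact. Whether the additional pruning pays for the more elaborate data structures inside a solver remains to be tested.

\end{document}
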